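# Boundary Estimation From a Perimeter Bound Alone: The Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

Data are recorded at the $n$ nodes of a $d$-dimensional rectangular grid. An unknown boundary divides the grid into regions, and each region has its own unknown probability law. No shape is prescribed for the boundary. We require only that it cross at most a fraction $p$ of the grid cells and that no region be very small. We show that the minimax misclassified volume is asymptotic to $(p/2d)\{\log(1/p)/D\}^{1/d}$, where $D$ is the smallest Kullback–Leibler divergence per node between two of the laws. One estimator attains this value, constant included, without being told the laws, the number of regions, the value of $p$, or any collection of candidate boundaries. For independent observations it is enough that the distributions differ. The result also covers Markov and hidden Markov textures, which may have identical marginal distributions. The logarithmic factor is caused by islands just too small to be found. For the two coexisting phases of a low-temperature Ising field, where $D=0$, the exponent $1/d$ changes to $1/(d-1)$.

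KEY WORDS: Adaptive estimation; Change point; False discovery rate; Grid; Isoperimetric inequality; Kullback–Leibler divergence; Markov random field; Texture.

## 1. INTRODUCTION

### 1.1 The Statistical Problem

The cube $\mathcal U_d:=[0,1]^d$, $d\ge1$, is divided into Borel regions $\Theta=(\Theta_1,\dots,\Theta_K)$, $K\ge2$. At each of $n$ grid nodes we see a real random variable $X_i$, generated by the law attached to the region containing that node. We wish to recover $\Theta$.

Carlstein and Krishnamoorthy (1992) treated two regions and independent observations, assuming only that the two distributions differ. Their geometric assumptions were of two kinds. The boundary had to cross a small fraction of the grid cells. The user also had to supply a collection of candidate boundaries, rich enough to approximate the truth but limited in cardinality.

This article asks how well one can do with the first assumption alone. If at most a fraction $p$ of the cells are crossed, the best possible worst-case error is asymptotic to

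$$\frac{p}{2d}\left\{\frac{\log(1/p)}{D}\right\}^{1/d}, \tag{1}$$

with $D$ defined below. A statistician who knows $K$, $p$, and all the laws cannot improve on (1), and a statistician who knows none of them can attain it.

### 1.2 Distributional Assumptions

A *texture* is the law of a stationary real random field on $\mathbf Z^d$. Let $X^1,\dots,X^K$ be independent fields with textures $\mu_1,\dots,\mu_K$. We observe $X_i=X_i^a$ when node $i$ lies in $\Theta_a$. The textures and their number stay fixed as $n$ grows. Write $\mu_a^{(r)}$ for the law of $X^a$ on a cube with $r$ nodes per side, called an *$r$-cube*.

*Condition T.1 (Ergodicity).* Each $\mu_a$ is ergodic.

*Condition T.2 (Dependence of surface order).* There is a $\kappa<\infty$ such that, for all $a$ and $r$, the conditional law of $X^a$ on an $r$-cube, given its values outside, lies almost surely between $e^{-\kappa r^{d-1}}\mu_a^{(r)}$ and $e^{\kappa r^{d-1}}\mu_a^{(r)}$.

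*Condition T.3 (Separation).* There is a $c>0$ such that $\int(d\mu_a^{(r)}\,d\mu_{a'}^{(r)})^{1/2}\le e^{-cr^d}$ for $a\ne a'$ and all large $r$.

For independent observations these conditions say only that the $K$ distributions are distinct. Dependent examples are given in Proposition 2. Dependent Gaussian fields violate T.2 and are not covered.

With KL denoting Kullback–Leibler divergence, set

$$h(a,a'):=\lim_{r\to\infty}r^{-d}\,\mathrm{KL}(\mu_a^{(r)}\|\mu_{a'}^{(r)}),\qquad D:=\min_{a\ne a'}h(a,a').$$

The limit exists by Proposition 1. Condition T.3 and Jensen's inequality give $D\in(0,\infty]$. For independent observations from $F$ and $G$, $D=\min\{\mathrm{KL}(F\|G),\mathrm{KL}(G\|F)\}$.

### 1.3 Grid Assumptions

Nodes are indexed by $i\in\prod_{j}\{1,\dots,n_j\}$, and node $i$ is located at $(i_1/n_1,\dots,i_d/n_d)$. Thus $n=\prod_j n_j$, and the $n_j$ may differ. The *label* $\theta_i$ is the number of the region containing node $i$. Distance between nodes means the maximum norm of the difference of their indices.

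The grid divides $\mathcal U_d$ into $n$ closed boxes, called *cells*. Each node is the upper vertex of exactly one cell.

### 1.4 Boundaries

Following Carlstein and Krishnamoorthy, call a cell a *perimeter cell* if it meets more than one region. Let $\lambda$ be Lebesgue measure. The class $\mathcal C_n(p)$ consists of all partitions into $K$ regions that satisfy two conditions.

*Regularity Condition R.1 (Nonnegligible regions).* $\lambda(\Theta_a)\ge1/\log n$ for each $a$.

*Regularity Condition R.2 (Small perimeter).* There are at most $np$ perimeter cells.

A region may have any number of components and holes, and it may change with $n$. Limits are taken as $n\to\infty$, with $p=p_n$ subject to the following.

*Regularity Condition R.3 (Range of $p$).* For some $\delta>0$, $\ \delta/\min_jn_j\le p\le n^{-\delta}$. Also $np\to\infty$.

A flat cut perpendicular to the coarsest axis already uses a fraction $1/\min_jn_j$ of the cells, so the lower limit is mild. The requirement $np\to\infty$ is automatic when $d\ge2$. Throughout, $\ell:=\log(1/p)$.

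### 1.5 Outline of the Article

Section 2 introduces examples. Section 3 constructs the estimator and relates it to earlier work. Section 4 states the theorems, and Section 5 applies them to the examples. All proofs are in the Appendix.

## 2. EXAMPLES

### 2.1 The One-Dimensional Case

*Example 1. Recurrent Epidemics.* A time series switches at most $S$ times among finitely many unknown regimes. There is no minimum spacing between switches. Here $p=S/n$.

### 2.2 The Two-Dimensional Case

In these examples the grid is $N\times N$.

*Example 2a. Bounded Total Length.* A disease occupies an unknown number of irregular patches in a forest, and their borders together cross at most $LN$ cells. Here $p=L/N$. For a fixed smooth curve, $L$ is essentially its length in the city-block metric.

*Example 2b. A Single Curve.* The boundary is one rectifiable curve of bounded length. This includes straight lines, polygons, ellipses, and Lipschitz graphs.

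*Example 2c. Textures With Equal Marginals.* The two regions carry zero-field Ising models at different temperatures above the critical one. Every observation equals $\pm1$ with probability $1/2$, so marginal distribution functions cannot separate the regions.

## 3. THE BOUNDARY ESTIMATOR

### 3.1 The Basic Idea

Consider an island of $v$ nodes inside another region. For the least favorable pair of textures, its log-likelihood ratio is about $Dv$. If islands occupy a fraction of the grid comparable to $p$, each competes with roughly $1/p$ false locations. It can therefore hide when $Dv<\ell$.

A cube with $v$ nodes uses about $2dv^{1-1/d}$ perimeter cells. Spending the whole perimeter on cubes with $v\approx\ell/D$ hides the volume (1).

To lose no more than this, an estimator must find larger islands of every shape and trace their outlines on a much finer scale than their diameter. We therefore classify very small blocks, but use those classifications only where a test rejects homogeneity of the surrounding area. The textures are learned from large patches, and the threshold of the test is learned from the number of rejections.

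### 3.2 Definition of the Boundary Estimator

Put

$$b:=\lceil(\log\log n)^4\rceil,\qquad t:=b^{d-1/2},\qquad f:=\exp(-b^{d+1}),\qquad m:=b\lceil\log^2n\rceil .$$

Starting at one corner, tile the nodes in three ways: by *blocks* of side $b$, by *windows* of side $m$, and by *patches* of side $b\lceil f^{-3}\rceil$. Incomplete tiles are discarded. For a window $Q$, let $Q^*$ be the concentric $3m$-cube. Call $Q$ *interior* if $Q^*$ lies in the grid.

Fix an enumeration of the rationals, and cut the real line at the first $b$ of them. The *pattern* $\omega_B$ of a block $B$ records which interval contains each observation in $B$. The set $\Omega$ of patterns has $(b+1)^{b^d}$ elements. For positive functions on $\Omega$, write $\rho(g,g'):=\max_\omega|\log g(\omega)-\log g'(\omega)|$.

*Step 1 (Learn the textures).* The *histogram* of a patch is the relative frequency of each pattern among its blocks, plus $f$. Call a histogram *common* if at least a fraction $1/(2\log n)$ of all patches have histograms within $\rho$-distance $t$ of it. Select a maximal family $\hat g_1,\dots,\hat g_{\hat K}$ of common histograms whose mutual distances exceed $3t$. If $\hat K<2$, report a single region and stop.

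*Step 2 (Measure inhomogeneity).* For each interior window, compute

$$S_a(Q):=\sum_{B\subset Q^*}\left(\max_{a'\ne a}\log\frac{\hat g_{a'}(\omega_B)}{\hat g_a(\omega_B)}-4t\right)_+,\qquad S(Q):=\min_aS_a(Q).$$

*Step 3 (Choose the threshold).* Let $W(\tau)$ count the interior windows with $S(Q)>\tau$. Let $\hat\tau$ be the smallest positive integer $\tau$ with $W(\tau)\ge ne^{b-\tau}$, or $\infty$ if there is none.

*Step 4 (Assign labels).* An interior window with $S(Q)\le\hat\tau$ receives throughout a label minimizing $S_a(Q)$. Every remaining block receives a label maximizing $\hat g_a(\omega_B)$. Leftover nodes receive label 1.

Giving each cell the label of its upper vertex defines $\hat\Theta$, up to a null set. The computation takes $O(n^2)$ operations. The scales were chosen for the asymptotic proof, and we make no claim about their suitability at moderate $n$.

### 3.3 Related Methods

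Earlier analyses of boundary estimation known to us have at least one of the following features:

(a) A candidate collection or smoothness class must be specified.

(b) The observations are independent, often with a known form of noise.

(c) The risk is determined only up to constant or logarithmic factors, or only consistency is proved.

Ferger (2004) sharpened the rates of Carlstein and Krishnamoorthy within their framework of candidates. Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995) found minimax rates for smooth boundaries. Li and Ghosal (2017), Syring and Martin (2020), and Kim and Ohn (2026) reach such rates up to logarithms, the last two without a likelihood model. Scott and Nowak (2006) constrain the number of boundary cells at every resolution, and their upper and lower bounds differ by a logarithmic factor. An exact constant is known for a different problem, the estimation of a monotone support in Hausdorff distance (Korostelev, Simar, and Tsybakov 1995).

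Constraints like R.2 have been studied for real-valued signals in Gaussian noise, by total variation penalties (Hütter and Rigollet 2016) and by jump-counting penalties (Fan and Guan 2018). For a two-level image, the bound of Fan and Guan gives an error of order $p\ell$. For $d=1$, Khaleghi and Ryabko (2016) prove consistency for ergodic regimes.

For independent data with known distributions, an upper bound of order $p\ell^{1/d}$ is elementary: classify cubes containing a large multiple of $\log n$ nodes. The contributions here are the matching lower bound, the exact constant, and its attainment with unknown and dependent textures.

Several ingredients have precedents. Sharp thresholds for detecting a single cluster are given by Arias-Castro, Candès, and Durand (2011), and thresholds for recovering a sparse support by Butucea, Ndaoud, Stepanova, and Tsybakov (2018). Our least favorable prior is a spatial form of the prior with one spike per group that is used for sparse normal means. Step 3 is a version of the rule of Benjamini and Hochberg (1995), whose use for adapting to sparsity is due to Abramovich, Benjamini, Donoho, and Johnstone (2006). Geman, Geman, Graffigne, and Dong (1990) segment textures by comparing local empirical distributions. Coupier, Desolneux, and Ycart (2005) remove components small enough to be noise. Condition T.2 is a decoupling condition of the kind studied by Pfister (2002), and Proposition 1 is a standard type of entropy theorem (compare Föllmer 1973).

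## 4. THEORETICAL PROPERTIES OF THE BOUNDARY ESTIMATOR

### 4.1 Measuring the Distance Between Boundaries

For partitions $T$ and $\Theta$ labeled by positive integers, let $\Delta(T,\Theta)$ be the measure of the set where their labels differ. Let $\partial(T,\Theta)$ be its minimum over one-to-one relabelings of $T$. With two regions this is the pseudometric of Carlstein and Krishnamoorthy. The minimax risk is

$$\mathcal R_n:=\inf_T\ \sup_{\Theta\in\mathcal C_n(p)}\mathbf E\,\partial(T,\Theta),$$

where the estimator $T$ may depend on $K$, $p$, and $\mu_1,\dots,\mu_K$.

### 4.2 The Textures

*Proposition 1.* Under T.1 and T.2, the limit $h(a,a')$ exists in $[0,\infty]$. If it is finite, then $R_r:=d\mu_a^{(r)}/d\mu_{a'}^{(r)}$ exists, and $r^{-d}\log R_r\to h(a,a')$ in $\mu_a$-probability.

By a *Markov field* we mean a stationary Gibbs field with finitely many states and a bounded, translation-invariant interaction of finite range.

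*Proposition 2.* Conditions T.1–T.3 hold in each of the following cases.

(2.a) The fields are iid, with arbitrary distinct marginal distributions.

(2.b) They are ergodic Markov fields on a common state space, with distinct one-site conditional distributions.

(2.c) Their laws are distinct, and each is obtained by passing a Markov field with a unique Gibbs state through an arbitrary memoryless channel.

### 4.3 Asymptotic Results

*Theorem 1 (Exact minimax risk and adaptation).* Assume T.1–T.3 and R.3. Then

$$\lim_{n\to\infty}\frac{\mathcal R_n}{p\,\ell^{1/d}}=\lim_{n\to\infty}\ \sup_{\Theta\in\mathcal C_n(p)}\frac{\mathbf E\,\partial(\hat\Theta,\Theta)}{p\,\ell^{1/d}}=\frac1{2d\,D^{1/d}},$$

where the right side is 0 if $D=\infty$.

The upper bound comes from a statement about each individual partition. Call node $i$ a *$v$-speck* if the cube of indices within distance $m$ of $i$ lies in the grid and all but at most $v$ of its nodes carry one label $a\ne\theta_i$. Let $Z(v)$ be the fraction of nodes that are $v$-specks.

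*Theorem 2 (Source of the error).* Assume T.1–T.3 and R.3, and let $0<D'<D$. There are constants $A,C$ and a sequence $\eta_n\to0$ such that, for large $n$ and every $\Theta\in\mathcal C_n(p)$,

$$\mathbf E\,\partial(\hat\Theta,\Theta)\le Z(\ell/D')+\eta_nZ(A\log n)+Cp(\log\log n)^{4d}.$$

*Proposition 3.* Under R.2, $Z(v)\le pv^{1/d}/(2d)$ whenever $v<m/3$.

For dependent data, T.3 cannot be replaced by the assumption that the marginal distributions differ. The plus and minus states of the Ising model satisfy T.1 and T.2 and have different means, but they lead to a different rate.

*Theorem 3 (Coexisting phases).* Let $d\ge2$ and assume R.3. Let $\mu_1,\mu_2$ be the plus and minus states of the nearest-neighbor zero-field Ising ferromagnet at a sufficiently low temperature. Then $\mathcal R_n/\{p\,\ell^{1/(d-1)}\}$ is bounded away from 0 and $\infty$ for large $n$.

## 5. EXAMPLES REVISITED

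### 5.1 The One-Dimensional Case

*Example 1. Recurrent Epidemics.* Suppose that $S\to\infty$, $S\le n^{1-\delta}$, and $D<\infty$. Measured in sampling intervals, the minimax amount of misclassified time is asymptotic to $S\log(n/S)/(2D)$. This is attained without knowledge of $S$ or of the regimes.

### 5.2 The Two-Dimensional Case

*Example 2a. Bounded Total Length.* For fixed $L$ and $D<\infty$,

$$\mathcal R_n\sim\frac{L}{4N}\sqrt{\frac{\log N}{D}} .$$

For independent $N(0,1)$ and $N(\beta,1)$ observations, $D=\beta^2/2$. Carlstein and Krishnamoorthy simulated $F=N(0,1)$ against the distribution $G$ with density proportional to $x^2$ on $|x|<1.291$. There $\mathrm{KL}(F\|G)=\infty$ and $D=\mathrm{KL}(G\|F)\approx.902$. The least favorable images for this pair consist of islands of $G$ within $F$.

*Example 2b. A Single Curve.* The curve crosses $O(N)$ cells, so we may take $p$ of order $1/N$. It passes within $m$ steps of $O(N/m)$ windows, and each of these contains $O(\log n)$ specks of the sizes appearing in Theorem 2. Hence both $Z$ terms are $o(1/N)$, and

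$$\mathbf E\,\partial(\hat\Theta,\Theta)=O\{n^{-1/2}(\log\log n)^8\}.$$

No estimator improves uniformly on $n^{-1/2}$, because a horizontal line can move between two rows without changing the data. For Lipschitz graphs, Carlstein and Krishnamoorthy obtained almost sure rates $n^{-\delta}$ with $\delta<1/3$, using a known Lipschitz constant.

*Example 2c. Textures With Equal Marginals.* Case (2.b) applies, so the conclusions of Examples 2a and 2b hold. The estimator need not be told that the data are dependent.

## APPENDIX: PROOFS

Write $P:=np$. Constants $c,C>0$ may change from line to line and do not depend on $n$ or $\Theta$. Inequalities are asserted for large $n$. By R.3, $\delta\log n\le\ell\le\log n$.

A set of nodes is *pure* if its labels agree, and *mixed* otherwise. We use two counting facts.

(C.1) Among disjoint boxes of nodes, at most $P$ are mixed. Indeed, a mixed box contains nodes $i-e_j$ and $i$ with different labels, where $e_j$ is a coordinate vector. The cell with upper vertex $i$ is then a perimeter cell.

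(C.2) For $w\ge1$, the number of nodes within $w$ steps of a face of the grid is at most $Cwn/\min_jn_j\le CwP$.

### A.1 Proof of Propositions 1 and 2

*Proposition 1.* Put $H_r:=\mathrm{KL}(\mu_a^{(r)}\|\mu_{a'}^{(r)})$. If $H_1=\infty$, then every $H_r$ is infinite. Suppose $H_1<\infty$.

Fix $k$ and one of the $k^d$ translates of the tiling of $\mathbf Z^d$ by $k$-cubes. Divide an $r$-cube into the tiles it contains and at most $2dkr^{d-1}$ single nodes. By repeated use of T.2, either texture's law on the $r$-cube is within factors $e^{\pm J}$ of the product of its laws on the pieces, where $J:=\kappa(r^d/k+2dkr^{d-1})$.

Taking $k=1$ shows that $R_r$ exists and that $\log R_r$ is $\mu_a$-integrable. For any $k$, $\log R_r$ differs by at most $2J$ from the sum of the log-likelihood ratios of the pieces. Average this relation over the $k^d$ translates. Each $k$-cube occurs in exactly one translate, and the single nodes contribute $O(r^{d-1})$ in $L^1$. The mean ergodic theorem gives

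$$\limsup_{r\to\infty}\mathbf E\,|r^{-d}\log R_r-k^{-d}H_k|\le2\kappa/k .$$

Thus $k^{-d}H_k$ is a Cauchy sequence, and $r^{-d}\log R_r$ converges to its limit in $L^1$. ∎

*Proposition 2.* Case (2.a) is immediate, with $\kappa=0$.

For a Markov field, changing the exterior of an $r$-cube changes the energy of any interior configuration by $O(r^{d-1})$. This gives T.2. Both T.1 and T.2 are preserved by a memoryless channel, and a unique Gibbs state is ergodic.

By the Cauchy–Schwarz inequality, the integral in T.3 is at most the sum of the square roots of the two error probabilities of any test. So it suffices to find tests with errors at most $e^{-cr^d}$.

In case (2.b), choose a neighborhood configuration for which the two conditional laws of the central site differ. Take $cr^d$ disjoint neighborhoods in the cube. Each shows this configuration with conditional probability bounded away from zero, so a positive proportion do, except with probability $e^{-cr^d}$. Given all other sites, the centers are independent. Hoeffding's inequality for their frequencies gives the test.

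In case (2.c), choose a bounded local function whose means under the two observed laws differ. Its conditional expectation given the hidden field is a local function of that field. The average of the latter over an $r$-cube deviates from its mean by a fixed amount with probability at most $e^{-cr^d}$. This follows from the large deviation principle for Gibbs fields, whose rate function vanishes only at stationary Gibbs states of the interaction (Föllmer and Orey 1988; Georgii 1988, chap. 15). The bounded differences inequality gives the same bound for the channel noise. ∎

### A.2 Proof of Proposition 3

We may take $v$ to be an integer. Connect nodes that are at distance 1. For a $v$-speck $i$ with surrounding label $a$, let $\Gamma$ be the component of $\{j:\theta_j\ne a\}$ containing $i$. Then $|\Gamma|\le v$, since otherwise $v+1$ of its nodes would lie within distance $v$ of $i$. Every node outside $\Gamma$ and adjacent to it has label $a$. Hence each cell with vertices both in and out of $\Gamma$ is a perimeter cell.

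No cell touches two different components of this kind. This is clear if their surrounding labels agree. If the surrounding labels differ, the two specks would be within distance $2v$. Their cubes of radius $m$ would then share more than $2v$ nodes, each exceptional for at least one of the two cubes, which is impossible.

Put $x:=|\Gamma|^{1/d}$ and $E:=\{0,1\}^d$. For finite nonempty $Y\subset\mathbf Z^d$, the Brunn–Minkowski inequality applied to $Y+[0,1]^d$ and $[0,1]^d$ gives

$$|Y+E|^{1/d}\ge|Y|^{1/d}+1 .$$

Taking $Y=\Gamma$ shows that at least $(x+1)^d$ cells have a vertex in $\Gamma$. Taking $Y=\{y:y+E\subset\Gamma\}$, when this set is nonempty, shows that at most $(x-1)^d$ cells have all their vertices in $\Gamma$. So the number of perimeter cells touching $\Gamma$ is at least

$$(x+1)^d-(x-1)^d\ge2dx^{d-1}\ge2d\,|\Gamma|\,v^{-1/d}.$$

Summing over components gives $P\ge2d\,nZ(v)\,v^{-1/d}$. ∎

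### A.3 Proof of Theorem 2

The scales have the following properties:

- $b^{d-1}=o(t)$ and $t=o(b^d)$.
- For every $c>0$, both $e^{ct}$ and $e^{cb}$ eventually exceed each power of $\log n$.
- The number $e^b$ and the volume of a patch are $n^{o(1)}$.
- $|\Omega|\sqrt f\le\exp(-b^{d+1}/3)$.

Let $g_a(\omega)$ be the $\mu_a$-probability of pattern $\omega$, plus $f$. Put $\Lambda_{aa'}(B):=\log\{g_a(\omega_B)/g_{a'}(\omega_B)\}$.

*Lemma 1.* Let $B$ be a pure block with label $a$, let $a'\ne a$, and let $\mathcal O$ denote the observations outside $B$. There is a $c_0>0$ such that:

(a) $\rho(g_a,g_{a'})\ge c_0b^d$, and $\Pr\{\Lambda_{aa'}(B)-7t<c_0b^d\mid\mathcal O\}\le e^{-c_0b^d}$.

(b) For each $D''<D$, $\Pr\{\Lambda_{aa'}(B)-7t<D''b^d\}\to0$.

(c) $\mathbf E[\exp\{(\max_{a'\ne a}\Lambda_{a'a}(B)-t)_+\}\mid\mathcal O]\le1+e^{-t/2}$.

*Proof.* As the cut points exhaust the rationals, the Hellinger affinity and the divergence of the quantized laws on a fixed cube converge to those of the original laws, by martingale convergence.

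(a) With $c$ as in T.3, fix a large $k$ and finitely many rational cut points for which the quantized affinity on a $k$-cube is at most $2e^{-ck^d}$. Affinity can only increase when data are coarsened or discarded. By T.2, the affinity of the two laws of $\omega_B$ is therefore at most

$$\{2\exp(\kappa k^{d-1}-ck^d)\}^{\lfloor b/k\rfloor^d}.$$

Adding $f$ to both laws increases it by at most $2|\Omega|\sqrt f$. Hence, for some $c_0>0$,

$$\alpha:=\sum_\omega\{g_a(\omega)g_{a'}(\omega)\}^{1/2}\le e^{-4c_0b^d}.$$

The first claim follows from $\alpha\ge\exp\{-\rho(g_a,g_{a'})/2\}$. By T.2 and Markov's inequality, the conditional probability is at most $\alpha\exp\{\kappa b^{d-1}+(c_0b^d+7t)/2\}\le e^{-c_0b^d}$.

(b) Fix $D_1\in(D'',D)$ and $k$ with $k^{-d}H_k>D_1+\kappa/k$. By the variational formula for divergence, there is a bounded function $s$ of a $k$-cube, depending on finitely many rational cut points, such that

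$$\mathbf E_{a'}e^s\le1,\qquad \mathbf E_as>(D_1+\kappa/k)k^d .$$

Let $\bar s$ be $k^{-d}$ times the sum of $s$ over all $k$-cubes in $B$. It is an average of $k^d$ sums over disjoint cubes, so convexity and T.2 give $\mathbf E_{a'}e^{\bar s}\le e^{\kappa b^d/k}$.

The set of patterns $G:=\{\bar s>(D_1+\kappa/k)b^d\}$ thus has $\mu_{a'}(G)\le e^{-D_1b^d}$. The ergodic theorem gives $\mu_a(G)\to1$. The probability in (b) is at most

$$\mu_a(G^c)+e^{D''b^d+7t}\,(e^{-D_1b^d}+f|\Omega|)\to0 .$$

(c) The exponential is at most $1+e^{-t}\sum_{a'\ne a}g_{a'}(\omega_B)/g_a(\omega_B)$. Its conditional mean is at most $1+K(1+f|\Omega|)\exp(\kappa b^{d-1}-t)\le1+e^{-t/2}$. ∎

*Lemma 2.* There is an event $\mathcal E$ of probability at least $1-1/n$ on which $\hat K=K$ and, after relabeling, $\rho(\hat g_a,g_a)\le3t/2$ for every $a$.

*Proof.* Reveal the blocks of a pure patch with label $a$ one at a time. By T.2, each conditional probability of a pattern is within factors $\exp(\pm\kappa b^{d-1})$ of its $\mu_a$-probability. The patch has at least $f^{-3}$ blocks. By Azuma's (1967) inequality, the frequency of a pattern differs from the average of these conditional probabilities by more than $f/2$ with probability at most $2e^{-1/(8f)}$.

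Let $\mathcal E$ be the event that no such deviation occurs in any pure patch. Then $\Pr(\mathcal E^c)\le2n|\Omega|e^{-1/(8f)}\le1/n$. On $\mathcal E$, every pure patch with label $a$ has its histogram within $\kappa b^{d-1}+\log2\le t/2$ of $g_a$.

By (C.1) and (C.2), only $n^{o(1)}P=o(n/\log n)$ nodes lie outside pure patches. By R.1 and R.2, each label occupies at least $n/\log n-P$ nodes. So on $\mathcal E$ the histogram of every pure patch is common.

Conversely, mixed patches are too few to make a histogram common. Every common histogram is therefore within $t$ of a pure one, and within $3t/2$ of some $g_a$. Those near the same $g_a$ are within $3t$ of each other. Those near different $g_a$ are more than $3t$ apart, by Lemma 1(a). Step 1 thus selects exactly one for each label. ∎

Define

$$S_a^+(Q):=\sum_{B\subset Q^*}\Big(\max_{a'\ne a}\Lambda_{a'a}(B)-t\Big)_+,\qquad S_a^-(Q):=\sum_{B\subset Q^*}\Big(\max_{a'\ne a}\Lambda_{a'a}(B)-7t\Big)_+ .$$

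On $\mathcal E$ we have $S_a^-\le S_a\le S_a^+$. These bounds do not involve the estimated histograms, so reusing the data causes no difficulty.

*Lemma 3.* Let $Q$ be interior. Let $V$ count the nodes of $Q^*$ in pure blocks whose label is not $a$.

(a) If $Q^*$ is pure with label $a$, then $\Pr\{S_a^+(Q)>\tau\}\le2e^{-\tau}$, even conditionally on the observations outside $Q^*$.

(b) There is a constant $A_0$ such that $V\ge A_0\log n$ implies $\Pr\{S_a^-(Q)\le3\log n\}\le n^{-2}$.

(c) For $0<D''<D$ and $0<\varepsilon<1$, $\Pr\{S_a^-(Q)<(1-\varepsilon)D''V\}\le\eta_n$, where $\eta_n\to0$ does not depend on $Q$, $a$, or $\Theta$.

*Proof.* (a) The number of blocks in $Q^*$ is bounded by a power of $\log n$. Iterating Lemma 1(c) bounds the conditional mean of $\exp S_a^+$ by 2.

(b) If $S_a^-<c_0V/2$, then at least half of the $V/b^d$ blocks show the event in Lemma 1(a). By a union bound over subsets, this has probability at most $2^{V/b^d}e^{-c_0V/2}$. Take $A_0$ large.

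(c) The event requires more than a fraction $\varepsilon$ of those blocks to show the event in Lemma 1(b). Apply Markov's inequality. ∎

*Lemma 4.* $\Pr(\mathcal E\cap\{\hat\tau<\ell\})\le1/n$.

*Proof.* Fix an integer $\tau<\ell$ and put $y:=ne^{-\tau}>P\ge1$. Split the interior windows into $3^d$ families, in each of which the sets $Q^*$ are disjoint. Each family has at most $P$ windows with mixed $Q^*$.

In a given family, let $Y$ count the windows with pure $Q^*$ for which $S_a^+>\tau$ at the true label $a$. Lemma 3(a) gives $\mathbf Ee^Y\le e^{4y}$. On $\mathcal E$, the inequality $W(\tau)\ge e^by$ forces $Y\ge(3^{-d}e^b-1)y$ in some family. This has probability at most

$$3^d\exp\{-(3^{-d}e^b-5)y\}\le n^{-2}.$$

Sum over $\tau<\ell$. ∎

*Completion of the proof.* Choose $D''\in(D',D)$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2D''/D'>1+2\varepsilon$. Put $\tau^*:=\lceil(1+\varepsilon)\ell\rceil\le3\log n$. On $\mathcal E\cap\{\hat\tau\ge\ell\}$, every misclassified node belongs to one of five groups.

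(i) *Nodes outside pure blocks.* There are at most $Cb^dP$ of these, by (C.1) and (C.2).

(ii) *Errors in interior windows with pure $Q^*$.* If the true label is $a$, an error requires $S_a^+>\ell$, or $S_{a'}^-\le\ell$ for some $a'\ne a$. By Lemma 3(a,b), the expected count is at most $2ne^{-\ell}+K/n\le3P$.

(iii) *Errors in pure blocks that are labeled individually and lie outside the windows in (ii).* At most $Cm^dP$ nodes lie outside those windows. An error on a block with label $a$ requires $\Lambda_{aa'}\le3t$ for some $a'$. By Lemma 1(a), the expected count is at most $Cm^dPe^{-c_0b^d}\le P$.

(iv) *Errors in interior windows with $\tau^*<S(Q)\le\hat\tau$.* If there are any, then $\hat\tau>\tau^*$, so $W(\tau^*)<ne^{b-\tau^*}$. These windows contain at most $m^de^bp^\varepsilon P\le P$ nodes.

(v) *Errors in interior windows with $S(Q)\le\min\{\tau^*,\hat\tau\}$.* For a pair $(Q,a)$, let $U_0$ and $U$ count the nodes of $Q$ and $Q^*$, respectively, whose label is not $a$. Let $V$ be as in Lemma 3. The expected count is at most

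$$\sum_{Q,a}U_0\Pr\{S_a^-(Q)\le\tau^*\}.$$

Put $A:=A_0/(1-\varepsilon)$. For a given $Q$, at most one label $a$ has $U\le\max\{\ell/D',A\log n\}$, because $Q^*$ has more than twice that many nodes. Also, the nodes counted by $U_0$ are $U$-specks. We divide the sum into four parts.

- If $U\le\ell/D'$, bound the probability by 1. These terms total at most $nZ(\ell/D')$.
- If $V<(1-\varepsilon)U$, then $U_0\le(U-V)/\varepsilon$, and the nodes counted by $U-V$ lie in mixed blocks. These terms total at most $K3^db^dP/\varepsilon$.
- If $V\ge(1-\varepsilon)U$ and $\ell/D'<U\le A\log n$, then $(1-\varepsilon)D''V>(1+2\varepsilon)\ell>\tau^*$. By Lemma 3(c), these terms total at most $\eta_nnZ(A\log n)$.
- In the remaining terms $V\ge A_0\log n$. By Lemma 3(b), they total at most $K/n$.

A cell that is not a perimeter cell is labeled correctly whenever its upper vertex is. So $\partial(\hat\Theta,\Theta)$ is at most $p$ plus the fraction of misclassified nodes. The excluded event has probability at most $2/n\le2p$. Adding the bounds proves Theorem 2. ∎

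### A.4 Proof of Theorem 1

Theorem 2 and Proposition 3 give, uniformly on $\mathcal C_n(p)$,

$$\mathbf E\,\partial(\hat\Theta,\Theta)\le\frac p{2d}\Big(\frac\ell{D'}\Big)^{1/d}+o(p\,\ell^{1/d}).$$

Letting $D'\uparrow D$ proves the upper bound and settles the case $D=\infty$. The lower bound rests on the next lemma.

*Lemma 5.* Assume T.2 and R.3. Let $a\ne a'$, and let $r\to\infty$ with $r=O(\log n)$. Suppose that $R:=d\mu_a^{(r)}/d\mu_{a'}^{(r)}$ exists and that, for some $\varepsilon>0$,

$$\mu_a\{\log R+5\kappa r^{d-1}\le(1-\varepsilon)\ell\}\to1 .$$

Then $\mathcal R_n\ge(1-o(1))\,pr/(2d)$.

*Proof.* *The prior.* Define a base partition $\Theta^0$ as follows. Each label other than $a'$ occupies a cube of volume $1/\log n$ in the half $\{x_1<1/2\}$, and $a'$ occupies the rest. By R.3, this uses $o(P)$ perimeter cells.

Fix $\gamma\in(0,1)$ and put $u:=\lfloor(1-\gamma)P/(2dr^{d-1})\rfloor$, which tends to infinity by R.3. The other half of the grid contains at least $cn/r^d$ disjoint $r$-cubes, away from its faces. Call these *slots*, and form $u$ groups of $M$ slots each, with $M\ge c/(pr)$.

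Independently in each group, choose one slot uniformly and give it label $a$. As a subset of $\mathcal U_d$, a slot is the box extending half a grid step beyond its nodes. It has volume $r^d/n$ and creates at most $(r+1)^d-(r-1)^d\sim2dr^{d-1}$ perimeter cells. The resulting partition $\Theta$ therefore belongs to $\mathcal C_n(p)$.

*Removing the relabeling.* Put $z:=\Delta(\Theta^0,\Theta)=ur^d/n=o(1/\log n)$. Given an estimate $T$, let $T'$ be a relabeling of it with $\Delta(T',\Theta^0)\le2z$ if one exists. Otherwise let $T':=\Theta^0$.

In the first case $\Delta(T',\Theta)\le3z$. A further relabeling that moves any of $1,\dots,K$ gives distance at least $1/\log n-3z$, so $\Delta(T',\Theta)=\partial(T,\Theta)$. In the second case $\partial(T,\Theta)>z=\Delta(T',\Theta)$. It thus suffices to bound the Bayes risk for $\Delta$.

*The posterior.* Fix one group. Reveal the choices in all other groups, and all $K$ fields outside this group's slots. This information is independent of the chosen slot $s^*$ and can only reduce the Bayes risk.

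Let $x_1,\dots,x_M$ be the data in the slots, and put $\sigma:=\kappa r^{d-1}$. As reference measure, take the conditional law of $X^{a'}$ on the $M$ slots. The likelihood of the choice $s$ is then the density, at $x_s$, of a conditional law of $X^a$ on slot $s$ with respect to the conditional law of $X^{a'}$ on that slot given its exterior. By T.2, it lies between $e^{-2\sigma}R(x_s)$ and $e^{2\sigma}R(x_s)$. Hence the posterior probabilities $\pi_s$ satisfy $\pi_{s^*}\le1/2$ whenever

$$\sum_{s\ne s^*}R(x_s)\ge e^{4\sigma}R(x_{s^*}). \tag{2}$$

Put $y:=\exp\{(1-\varepsilon)\ell-5\sigma\}$. By hypothesis, $R(x_{s^*})\le y$ with probability tending to 1. Given $s^*$, define for $s\ne s^*$

$$Y_s:=y^{-1}R(x_s)\,\mathbf I\{R(x_s)\le y\}\in[0,1].$$

By T.2, the mean of $Y_s$ given the preceding ones is at least $e^{-\sigma}\mu_a\{R\le y\}/y\ge e^{-\sigma}/(2y)$. Since $e^{-w}\le1-w/2$ on $[0,1]$, Markov's inequality for $\exp(-\sum Y_s)$ gives

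$$\Pr\Big\{\sum_{s\ne s^*}Y_s<e^{4\sigma}\Big\}\le\exp\Big[e^{4\sigma}\big\{1-\tfrac14(M-1)p^{1-\varepsilon}\big\}\Big]\to0 .$$

So (2) holds with probability tending to 1, uniformly over the groups.

*The risk.* At each point of slot $s$, any label is wrong with posterior probability at least $\min(\pi_s,1-\pi_s)$. The Bayes risk contributed by the group is therefore at least

$$\frac{r^d}n\,\mathbf E\sum_s\pi_s\mathbf I\{\pi_s\le\tfrac12\}=\frac{r^d}n\Pr\{\pi_{s^*}\le\tfrac12\}=(1-o(1))\frac{r^d}n .$$

Sum over the $u$ groups and let $\gamma\downarrow0$. ∎

If $D<\infty$, choose $a,a'$ with $h(a,a')=D$, and take $r:=\lfloor\{(1-2\varepsilon)\ell/D\}^{1/d}\rfloor$. Then $r^{d-1}=o(\ell)$, and Proposition 1 verifies the hypothesis of Lemma 5. Letting $\varepsilon\downarrow0$ completes the proof of Theorem 1. ∎

### A.5 Proof of Theorem 3

*Lower bound.* On an $r$-cube, both states are mixtures of the same finite-volume Gibbs distributions. Hence $|\log R|\le Cr^{d-1}$. Lemma 5 applies with $r:=\lfloor(c_1\ell)^{1/(d-1)}\rfloor$ for a small constant $c_1>0$.

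*Upper bound.* Let $m^*>0$ be the mean spin in the plus state. Schonmann (1987) proved that, at sufficiently low temperature, the average spin of an $r$-cube in that state is at most $m^*/2$ with probability at most $Ce^{-cr^{d-1}}$. The symmetric statement holds for the minus state.

Tile the grid by cubes of side $r:=\lceil(C_1\log n)^{1/(d-1)}\rceil$, and label each by the sign of its average observation. If $C_1$ is large, then with probability at least $1-1/n$ the plus field averages more than $m^*/2$, and the minus field less than $-m^*/2$, on every tile.

On this event, a tile receives its majority label whenever its minority fraction is below $m^*/4$. So a tile with $v$ minority nodes has at most $4v/m^*$ errors.

Suppose the tile has $w$ nearest-neighbor edges whose endpoints have different labels. Join each minority node to each majority node by a path that changes the coordinates in order. Each path uses one of these $w$ edges, and each edge lies on at most $r^{d+1}$ paths. Thus $vr^d/2\le r^{d+1}w$, that is, $v\le2rw$.

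The whole grid has at most $dP$ such edges, and by (C.2) at most $CrP$ nodes lie outside complete tiles. The risk is therefore at most $Crp$. ∎
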